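# Concave Gauge Functions with Convex Potentials: a Cube Root Bound on the Number of Linear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $K$ be a proper cone of dimension $n$. Assume that $K$ or its dual carries a concave gauge function $\varphi$ whose potential $t^p/\varphi(x)^p$ is convex over every base. We show that, from a strictly feasible primal-dual pair, a linear program over $K$ can be solved to relative duality gap $\varepsilon$ with $O(p\,(n\ln n)^{1/3}\ln(2\kappa/\varepsilon))$ weighted least squares problems. Here $\kappa$ measures the centrality of the starting pair. Only the least squares problems are counted, and the other computations are free. For bounded $p$ this improves on the general $\sqrt n$ bound of interior point theory. The exponent $1/3$ is optimal for deterministic methods.

*Key Words:* Concave gauge function, potential gauge function, interior point method, Steiner point, oracle complexity.

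## 1 Introduction

An interior point method meets the linear constraints of a problem through one operation, the solution of a weighted least squares problem. Its efficiency is usually measured by the number of these operations needed to halve the duality gap. On the positive orthant of $\mathbb R^n$, Karmarkar's method [13] needs $O(n)$ of them. Nesterov and Nemirovskii [16] obtain $O(\sqrt\nu)$ on any cone which has a self-concordant barrier with parameter $\nu$. Every proper cone of dimension $n$ has one with $\nu\le n$ (Hildebrand [10]), which gives the general bound $O(\sqrt n)$.

Barbara and Crouzeix [3] proposed another starting point for such methods, namely a concave gauge function $\varphi$ of the cone and its potential $t^p/\varphi(x)^p$. They characterized the convexity of this potential, a property studied on the orthant by Iri and Imai [11] and by Crouzeix, Ferland and Schaible [7]. They gave no algorithm. Our purpose is to find out what this convexity alone implies for complexity.

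Let $K$ be a proper cone with dual cone $K^+$, let $L$ be a linear subspace, and let $b\in int(K)$ and $c\in int(K^+)$. Given $\varepsilon\in(0,1)$, we consider the problem

$$\text{find } x\in(b+L)\cap K \text{ and } s\in(c+L^\perp)\cap K^+ \text{ with } \langle s,x\rangle\le\varepsilon\langle c,b\rangle. \tag{P}$$

The number $\langle s,x\rangle$ is the duality gap for the minimization of $\langle c,\cdot\rangle$ on $(b+L)\cap K$. Every conic program with a known strictly feasible primal-dual pair has this form.

By a *solve* we mean the following operation: we choose an inner product and a vector, and we receive the orthogonal projection of the vector on $L$. If $L=\ker A$ and the inner product has matrix $H$, this is one linear system with matrix $AH^{-1}A^t$. The matrix $H$ need not be diagonal. A method may access $L$ only through solves, and only solves are counted. We make no claim on the arithmetic cost of the other computations.

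Our main result is that, if the potential is convex over every base of $K$, then (P) requires

$$O\big(p\,(n\ln n)^{1/3}\ln(2\kappa/\varepsilon)\big)\ \text{ solves},\qquad \kappa=\frac{\langle c,b\rangle}{\varphi(b)\varphi^\oplus(c)},$$

where $\varphi^\oplus$ is the dual gauge. No differentiability is assumed, and the gauge may equally well be given on $K^+$. The bound improves on $\sqrt n$ when $p$ is below $n^{1/6}$, up to a logarithm. It cannot be obtained by a better choice of self-concordant barrier: some cones with bounded $p$ have $\nu\ge n^{1-\eta}$ for all such barriers, with $\eta>0$ arbitrarily small.

Cube root bounds are known for particular norms. They begin with the maximum flow algorithm of Christiano et al. [6], and they include $\ell_1$ and $\ell_\infty$ regression at low accuracy (Ene and Vladu [8]). For $\ell_d$ regression at high accuracy with $d>2$, Bubeck, Cohen, Lee and Li [4] went beyond self-concordance with the order $n^{1/2-1/d}$. Adil, Kyng, Peng and Sachdeva [1] then reached $n^{(d-2)/(3d-2)}$, which remains slightly better than our bound for that norm. These algorithms work coordinate by coordinate. Our cones have no distinguished coordinates, and we use Steiner points instead.

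Section 2 characterizes the convexity of the potentials and section 3 gives examples. In section 4 we bound the Gaussian width of the level sets of the barrier. Section 5 separates any convex set of small width from an affine subspace with few solves. The main theorem is proved in section 6. Section 7 removes the dimension from the bound when both $K$ and $K^+$ have convex potentials. The lower bound is in section 8.

Our notation is as follows. $E$ is a real space of finite dimension, equal to $n\ge2$ except in section 8, and $E'$ is its dual. A cone is proper if it is closed, convex and pointed and has a nonempty interior. We set $K^+=\{s\in E':\langle s,x\rangle\ge0\ \forall x\in K\}$. For a nonempty compact convex set $C$, $\sigma_C(v)=\max_{x\in C}\langle v,x\rangle$. Once an inner product is fixed, $g$ is a standard Gaussian vector and $w(C)=\mathbb E\,\sigma_C(g)$ is the Gaussian width. The letters $g_j$ stand for independent standard Gaussian variables. All constants in $O(\cdot)$ are absolute.

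## 2 Gauge Functions with Convex Potentials

Following [3], a concave gauge function of a proper cone $K$ is a concave, upper semicontinuous, positively homogeneous function $\varphi:K\to[0,+\infty)$ which is not identically zero. It is positive on $int(K)$ and nondecreasing in the directions of $K$. Its dual

$$\varphi^\oplus(s)=\inf\{\langle s,x\rangle:\varphi(x)\ge1\}$$

is a concave gauge function of $K^+$, and

$$\varphi(x)\varphi^\oplus(s)\le\langle s,x\rangle\qquad\text{for } x\in K,\ s\in K^+. \tag{2.1}$$

*Definition 2.1: Let $p>1$. We say that $\varphi$ has exponent $p$ if, for every $\ell\in int(K^+)$, the potential $t^p/\varphi(x)^p$ is convex on $\{x\in int(K):\langle\ell,x\rangle=1\}\times(0,+\infty)$.*

We set $F=-p\ln\varphi$ on $int(K)$.

*Proposition 2.1:*

i) *$\varphi$ has exponent $p$ if and only if $F+\ln\langle\ell,\cdot\rangle$ is convex on $int(K)$ for every nonzero $\ell\in K^+$.*

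ii) *In that case $F$ tends to $+\infty$ at every boundary point of $K$.*

*Proof:*

i) Set $\alpha=p/(p-1)$ and $\theta(x)=\varphi(x)^\alpha\langle\ell,x\rangle^{1-\alpha}$. Then $\theta$ is positively homogeneous and

$$F+\ln\langle\ell,\cdot\rangle=-(p-1)\ln\theta .$$

Assume that $\varphi$ has exponent $p$, and let $\ell\in int(K^+)$. We have

$$\inf_{t>0}\,[t^p/\varphi(x)^p-pt]=-(p-1)\varphi(x)^\alpha ,$$

and partial minimization preserves convexity. So $\theta$ is concave on the base, hence on $int(K)$, and $-\ln\theta$ is convex. A passage to the limit covers the boundary of $K^+$.

Conversely, if $-\ln\theta$ is convex, then $\theta$ is positive, quasiconcave and positively homogeneous, hence concave. On the base the potential equals $t^p/\theta(x)^{p-1}$. It is convex because $t^p/a^{p-1}$ is convex in $(t,a)$ and decreasing in $a$.

ii) Take a nonzero $\ell\in K^+$ which vanishes at the given point. By (i), $F$ is bounded below by the sum of $-\ln\langle\ell,\cdot\rangle$ and an affine function. □

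The next criterion is one direction of theorem 7.1(i) of [3]. We include a proof in the form that we need.

*Proposition 2.2: Let $\psi$ be a concave gauge function of $K^+$ which is continuous, zero on the boundary and differentiable in the interior. Assume that $\psi^p$ is convex on every segment of $int(K^+)$ whose direction belongs to $K^+$. Then $\varphi=\psi^\oplus$ has exponent $p$.*

*Proof:* Let $y\in int(K)$, and let $\ell\in K^+$ satisfy $\langle\ell,y\rangle=1$. The ratio $\langle\cdot,y\rangle/\psi$ attains its minimum $\varphi(y)$ at some $s\in int(K^+)$. We scale $s$ so that $\langle s,y\rangle=p$. Then $\varphi(y)\psi(s)=p$ and $y=p\nabla\psi(s)/\psi(s)$. By convexity,

$$\psi(s+\mu\ell)^p\ge(1+\mu)\psi(s)^p$$

as long as $s+\mu\ell\in int(K^+)$. Since $\psi$ vanishes on the boundary, this covers all $\mu>-1$. For $x\in int(K)$, (2.1) and the inequality $\ln a\le a-1$ give

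$$F(x)-F(y)\ge\ln(1+\mu)-p\ln\frac{\langle s+\mu\ell,x\rangle}{p}\ge\ln(1+\mu)+p-\langle s+\mu\ell,x\rangle .$$

With $1+\mu=1/\langle\ell,x\rangle$ this reads

$$F(x)+\ln\langle\ell,x\rangle\ge F(y)+\langle\ell-s,x-y\rangle .$$

Rescaling $\ell$ only adds a constant. Thus $F+\ln\langle\ell,\cdot\rangle$ has a subgradient at every point, and it is convex. □

## 3 Examples

*Example 3.1:* Let $F$ be a logarithmically homogeneous self-concordant barrier of $K$ with parameter $\nu>1$. Its Dikin ellipsoids lie in $K$ [16], that is,

$$F''(x)[h,h]\ge\langle\ell,h\rangle^2/\langle\ell,x\rangle^2\qquad\text{for all nonzero }\ell\in K^+ .$$

By proposition 2.1, $e^{-F/\nu}$ has exponent $\nu$. In particular every proper cone has a gauge with exponent $n$.

*Example 3.2:* Let $\gamma\ge2$, and let $f_1,\dots,f_m$ be convex $C^2$ functions on $\mathbb R^{n-1}$ such that

$$f_i''(z)[h,h]\le\gamma\,\big(f_i(z+h)-f_i(z)-f_i'(z)h\big)\qquad\text{for all } z,h. \tag{3.1}$$

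Assume that $Q=\{z:f_i(z)\le0\ \forall i\}$ is compact and has a point where all the $f_i$ are negative. Let $K$ be the cone generated by $\{1\}\times Q$, and set

$$\chi_i(t,x)=-tf_i(x/t),\qquad \psi(t,x)=\prod_i\big(t\chi_i(t,x)\big)^{1/(2m)},\qquad\psi(0)=0 .$$

*Proposition 3.1:*

i) *The gauge $\psi^\oplus$ of $K^+$ has exponent $p=m(1+\gamma/2)$.*

ii) *Every convex polynomial of degree at most $d$ satisfies (3.1) with $\gamma=32d^2$.*

*Proof:*

i) As a geometric mean of concave gauges, $\psi$ is a concave gauge of $K$. It is continuous and vanishes on the boundary. We apply proposition 2.2 with $K$ and $K^+$ exchanged. By homogeneity it suffices to differentiate at an interior point $(1,z)$ in a direction $(1,z+h)$ with $z+h\in Q$. We find

$$\chi_i'=-f_i(z)-f_i'(z)h,\qquad \chi_i''=-f_i''(z)[h,h].$$

Since $f_i(z+h)\le0$, (3.1) gives $0\le-\chi_i''\le\gamma\chi_i'$. Set $a_i=\chi_i'/\chi_i\ge0$, $k=(2+\gamma)/4$ and $\Lambda=\ln\psi^p=k\sum\ln(t\chi_i)$. We have $1+a^2+\gamma a\le k(1+a)^2$ for $a\ge0$. Hence

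$$-\Lambda''\le k\sum(1+a_i^2+\gamma a_i)\le k^2\sum(1+a_i)^2\le(\Lambda')^2 ,$$

which means that $(\psi^p)''\ge0$.

ii) The polynomial $\pi(\mu)=f''(z+\mu h)[h,h]$ is nonnegative. Let $M$ be its maximum on $[0,1/2]$. Markov's inequality gives $|\pi'|\le4d^2M$ there. So $\pi\ge M/2$ on a subinterval of length $1/(8d^2)$, and

$$f(z+h)-f(z)-f'(z)h=\int_0^1(1-\mu)\pi(\mu)\,d\mu\ge\frac{\pi(0)}{32d^2}. \qquad\square$$

*Remark:* For even $d\ge4$, the unit ball of the $\ell_d$ norm thus gives the exponent $1+16d^2$ in every dimension. On the other hand, every self-concordant barrier of this ball has $\nu=\Omega(n^{1-2/d})$ by lemma 11 of [4].

## 4 Level Sets and Gaussian Width

In this section $\varphi$ is a gauge of $K$ with exponent $p$. For $y\in int(K)$, set $\Omega_y=\{\ell\in K^+:\langle\ell,y\rangle=1\}$ and

$$|h|_y=\min\{\lambda\ge0:\lambda y\pm h\in K\}=\max_{\ell\in\Omega_y}|\langle\ell,h\rangle| .$$

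This is a norm on $E$. We write $|\cdot|_y^*$ for its dual norm.

We call $(y,s)$ a *conjugate pair* if $y$ minimizes $F+\langle s,\cdot\rangle$ on $int(K)$, that is, if $-s\in\partial F(y)$. Every $y\in int(K)$ belongs to such a pair. By proposition 2.1(ii), so does every $s\in int(K^+)$. For a conjugate pair we set

$$f(h)=F(y+h)-F(y)+\langle s,h\rangle\qquad(y+h\in int(K)).$$

This function is convex and nonnegative, and $f(0)=0$. We also set $\omega(a)=a-\ln(1+a)$.

*Proposition 4.1: Let $(y,s)$ be a conjugate pair. Then*

i) *$f(h)\ge\omega(|h|_y)$,*

ii) *$\langle s,y\rangle=p$ and $s-\ell\in K^+$ for all $\ell\in\Omega_y$, so that $s\in int(K^+)$,*

iii) *for $\eta>0$ and $v_1,\dots,v_k\in E'$, the set $C_\eta=\{h:|h|_y\le1/2,\ f(h)\le\eta\}$ satisfies*

$$\mathbb E\,\sigma_{C_\eta}\Big(\sum g_jv_j\Big)\le3\Big(\frac\eta2\sum(|v_j|_y^*)^2\Big)^{1/2}.$$

*Proof:*

i) Let $\ell\in\Omega_y$. By proposition 2.1,

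$$h\mapsto f(h)-\omega(\langle\ell,h\rangle)\quad\text{is convex}. \tag{4.1}$$

This function vanishes at $0$. Its directional derivatives there are nonnegative, because $f\ge0$ and $\omega'(0)=0$. So $f(h)\ge\omega(\langle\ell,h\rangle)\ge\omega(|\langle\ell,h\rangle|)$, and we take the maximum over $\ell$.

ii) Minimization along the ray of $y$ gives $\langle s,y\rangle=p$. For $x\in K$ and $\lambda>0$, the monotonicity of $\varphi$ gives

$$\lambda\langle s,x\rangle\ge f(\lambda x)\ge\omega(\lambda\langle\ell,x\rangle).$$

Dividing by $\lambda$ and letting $\lambda\to\infty$, we get $\langle s-\ell,x\rangle\ge0$.

iii) Let $B=\{h:|h|_y\le1/2\}$ and $\Phi(v)=\max_{h\in B}[\langle v,h\rangle-f(h)]$, so that $\Phi(0)=0$. Given $v,v'\in E'$, let $h_\pm\in B$ attain $\Phi(v\pm v')$. Let $\bar h$ be their midpoint and $\rho=|h_+-h_-|_y$. We apply (4.1) with an $\ell$ for which $|\langle\ell,h_+-h_-\rangle|=\rho$. Since $\omega''\ge4/9$ on $[-1/2,1/2]$, we obtain

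$$f(h_+)+f(h_-)\ge2f(\bar h)+\rho^2/9 .$$

Therefore

$$\Phi(v+v')+\Phi(v-v')\le2\Phi(v)+\rho|v'|_y^*-\rho^2/9\le2\Phi(v)+\tfrac94(|v'|_y^*)^2 .$$

Set $G=\sum g_jv_j$ and $S=\sum(|v_j|_y^*)^2$. We add the terms of $G$ one at a time and use the symmetry of each $g_j$. This gives $\mathbb E\,\Phi(\lambda G)\le\frac98\lambda^2S$ for $\lambda>0$. Moreover $\lambda\sigma_{C_\eta}(G)\le\eta+\Phi(\lambda G)$. Hence $\mathbb E\,\sigma_{C_\eta}(G)\le\eta/\lambda+\frac98\lambda S$, and we minimize over $\lambda$. □

*Corollary 4.1: The set $C=\{h:f(h)\le1/40\}$ is compact, convex and contained in $\{h:|h|_y\le1/4\}$. There is a Euclidean norm $\|\cdot\|\ge|\cdot|_y$ on $E$ for which $w(C)\le\sqrt n$.*

*Proof:* The first statement follows from $\omega(1/4)>1/40$. Let $\|\cdot\|$ be the norm of the ellipsoid of largest volume in the unit ball of $|\cdot|_y$. By John's theorem (see [17]),

$$\|h\|^2=\sum c_j\langle\ell_j,h\rangle^2\qquad\text{with } c_j>0,\quad\sum c_j=n,\quad|\ell_j|_y^*=1 .$$

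So $\sum g_j\sqrt{c_j}\,\ell_j$ is a standard Gaussian vector, and proposition 4.1(iii) gives $w(C)\le3\sqrt{n/80}$. □

*Remark:* Writing a Gaussian vector on John's contact points is a classical device in the theory of spaces of type 2, see [17].

## 5 Separation of a Convex Set from an Affine Subspace

In this section an inner product is fixed and $E'$ is identified with $E$. The Steiner point of a nonempty compact convex set $C$ is

$$st(C)=\mathbb E\,\nabla\sigma_C(g)=\mathbb E\,[\sigma_C(g)\,g].$$

The two expressions agree by integration by parts, and the first one shows that $st(C)\in C$. The following estimate is a form of the bound of Bubeck, Klartag, Lee, Li and Sellke [5] for chasing nested convex bodies.

*Proposition 5.1: If $C_0\supset C_1\supset\dots\supset C_N$ are nonempty, compact and convex, then*

$$\sum_{k=1}^N\|st(C_k)-st(C_{k-1})\|\le6\,w(C_0)\sqrt{\ln(2N)} .$$

*Proof:* Take $x\in C_N$ and set $D=C_0-x$. For suitable unit vectors $\theta_k$, the sum equals

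$$\mathbb E\sum_k\langle\theta_k,g\rangle\,\big(\sigma_{C_{k-1}}(g)-\sigma_{C_k}(g)\big).$$

The differences are nonnegative and add up to at most $\sigma_D(g)$. So the sum is at most $\mathbb E[M\sigma_D(g)]$, where $M=\max_k|\langle\theta_k,g\rangle|$.

We have $\mathbb E\,e^{M^2/4}\le\sqrt2N$, so Jensen's inequality gives $\mathbb EM^2\le4\ln(2N)$. Let $\rho$ be the largest norm in $D$. Since $0\in D$, we have $w(C_0)=w(D)\ge\rho/\sqrt{2\pi}$. The function $\sigma_D$ is $\rho$-Lipschitz, so the Gaussian Poincaré inequality gives

$$\mathbb E\,\sigma_D(g)^2\le w(D)^2+\rho^2\le9w(C_0)^2 .$$

The Cauchy-Schwarz inequality concludes. □

*Theorem 5.1: Let $C$ be a known nonempty compact convex set, let $r\in E$ and let $\delta>0$. A deterministic method finds*

(A) *either $u\in L$ with $dist(r+u,C)\le\delta$,*

(B) *or $v\in L^\perp$ with $\langle v,r\rangle>\sigma_C(v)$.*

*All its solves use the given inner product, and their number can be made*

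i) *$O\big(1+a^{2/3}\ln^{1/3}(2+a)\big)$, where $a=w(C)/\delta$,*

ii) *or $O(1+R/\delta)$, where $R=\max_{x\in C}\|x\|$.*

*Proof:* Let $P$ be the orthogonal projection on $L$ and $P^\perp=I-P$. The method keeps subspaces $U_k\subset L$ and $W_k\subset L^\perp$, starting from $U_0=W_0=\{0\}$. Round $k=0,1,\dots$ has three steps.

1. Let $C_k=C\cap(r+W_k^\perp)$. If $C_k$ is empty, strict separation gives $v\in W_k$ satisfying (B), and we stop. Otherwise set $x_k=st(C_k)$ and $h_k=r-x_k$.

2. If $dist(r+U_k,C)\le\delta$, some $u\in U_k$ satisfies (A), and we stop. Otherwise the closed convex set
$$Z_k=\{z\in U_k^\perp:\langle z,r-x\rangle\ge\delta\ \ \forall x\in C\}$$
contains a unit vector. Let $z_k$ be its point of least norm.

3. With two solves, form $U_{k+1}=U_k+\mathbb R\,Ph_k$ and $W_{k+1}=W_k+\mathbb R\,P^\perp z_k$.

Suppose that rounds $0,\dots,N$ do not stop, with $N\ge2$. For $1\le k\le N$, set $\alpha_k=\|h_k-h_{k-1}\|$ and $\beta_k=\|z_k-z_{k-1}\|$.

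Since $z_k\in U_k^\perp$ and $h_k\in W_k^\perp$, we have

$$\langle z_k,Ph_j\rangle=\langle P^\perp z_j,h_k\rangle=0\qquad\text{for } j<k .$$

Hence, for $1\le k\le N-1$,

$$\begin{aligned}\delta\le\langle z_k,h_k\rangle&=\langle z_k,Ph_k\rangle+\langle P^\perp z_k,h_k\rangle\\&=\langle z_k-z_{k+1},P(h_k-h_{k-1})\rangle+\langle P^\perp(z_k-z_{k-1}),h_k-h_{k+1}\rangle\\&\le\alpha_k\beta_{k+1}+\alpha_{k+1}\beta_k .\end{aligned} \tag{5.1}$$

Thus both sequences must keep moving, and it remains to bound their total movement. The sets $Z_k$ decrease, so $\|z_k\|^2\ge\|z_{k-1}\|^2+\beta_k^2$. It follows that $\sum\beta_k^2\le1$.

i) The sets $C_k$ decrease, so $\sum\alpha_k\le6w(C)\sqrt{\ln(2N)}$ by proposition 5.1. We raise (5.1) to the power $2/3$, sum over $k$ and use Hölder's inequality:

$$(N-1)\,\delta^{2/3}\le2\Big(\sum\alpha_k\Big)^{2/3}\Big(\sum\beta_k^2\Big)^{1/3}.$$

So $N-1\le2(6a)^{2/3}\ln^{1/3}(2N)$. With $\ln(2N)\le N$ this first gives $N=O(1+a)$. Inserting that estimate in the logarithm gives (i).

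ii) Take for $x_k$ the point of least norm of $C_k$ instead. Then $\sum\alpha_k^2\le R^2$. Summing (5.1) and using the Cauchy-Schwarz inequality gives $(N-1)\delta\le2R$. □

*Remark:* Bound (ii) is the usual rate of accelerated first order methods. For (i), take as $C$ the unit ball of $\ell_1$, with its John ellipsoid. Then $w(C)=O(\sqrt{n\ln n})$, and we recover the order $n^{1/3}\delta^{-2/3}$ of [8] up to logarithms. The exponent $2/3$ also appears for matrix games over simplices in [12].

## 6 Application to Conic Programming

*Theorem 6.1: Assume that $K$ has a known concave gauge function $\varphi$ with exponent $p$, and set $\kappa=\langle c,b\rangle/(\varphi(b)\varphi^\oplus(c))\ge1$. Then a deterministic method solves (P) with*

$$O\big(p\,(n\ln n)^{1/3}\ln(2\kappa/\varepsilon)\big)$$

*solves. They involve only $O(p\ln(2\kappa/\varepsilon))$ different inner products. The same holds if $\varphi$ is a gauge of $K^+$ with exponent $p$, with $b$ and $c$ exchanged in $\kappa$.*

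The outer loop is the classical barrier method with large updates [9]. Each Newton step is replaced by a call to theorem 5.1.

*Proof:* Problem (P) is symmetric in $(K,b,L)$ and $(K^+,c,L^\perp)$. A projection on $L^\perp$ is obtained from one projection on $L$ for the dual inner product. So we may assume that $\varphi$ is a gauge of $K$.

The method keeps a number $\tau>0$ and a conjugate pair $(y,s)$ with $s\in c+L^\perp$. By proposition 4.1(ii), $s$ is dual feasible. We start with $s=c$ and $\tau=\tau_0=p/\langle c,b\rangle$. Progress is measured by

$$\Theta_\tau(y,s)=\langle s,\tau b-y\rangle-F(y).$$

A stage applies theorem 5.1(i) to the set $C$ and the norm of corollary 4.1, with $r=\tau b-y$ and $\delta=1/4$. It costs $O((n\ln n)^{1/3})$ solves.

*Outcome (A).* The point $x=b+u/\tau$ belongs to $b+L$ and satisfies $|\tau x-y|_y\le1/4+1/4$. Hence

$$\tau x-\tfrac12y\in K,\qquad\tfrac32y-\tau x\in K. \tag{6.1}$$

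So $x\in K$ and $\langle s,x\rangle\le3p/(2\tau)$. If $3p/(2\tau)\le\varepsilon\langle c,b\rangle$, we return $(x,s)$. Otherwise we double $\tau$.

*Outcome (B).* Let $h$ maximize $\langle v,\cdot\rangle$ on $C$. We have $v\neq0$ and $f(0)<1/40$. By the Kuhn-Tucker theorem, $f(h)=1/40$ and $\lambda v\in\partial f(h)$ for some $\lambda>0$. Thus $(y+h,s-\lambda v)$ is a conjugate pair, and we take it as the new one. Since $\langle v,r\rangle>\langle v,h\rangle$,

$$\Theta_\tau(y+h,s-\lambda v)-\Theta_\tau(y,s)=-f(h)-\lambda\langle v,r-h\rangle\le-\tfrac1{40}. \tag{6.2}$$

We now count the stages. There are at most $\lceil\log_2(3/(2\varepsilon))\rceil$ doublings. By definition, every conjugate pair $(y',s')$ satisfies

$$\Theta_\tau(y',s')\ge\langle s',\tau b-z\rangle-F(z)\qquad\text{for all } z\in int(K). \tag{6.3}$$

Consider first $\tau=\tau_0$. With $z=\tau_0b$, (6.3) gives $\Theta_{\tau_0}\ge p\ln(\tau_0\varphi(b))$. The initial pair $(y_0,c)$ has $\langle c,y_0\rangle=p$, so by (2.1)

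$$\Theta_{\tau_0}(y_0,c)=p\ln\varphi(y_0)\le p\ln\big(p/\varphi^\oplus(c)\big).$$

These two bounds differ by $p\ln\kappa$. By (6.2), outcome (B) occurs at most $40p\ln\kappa$ times for $\tau_0$.

Consider next a doubling from $\tau$ to $2\tau$, made at the pair $(y,s)$ with the point $x$. Let $(y',s')$ be a later pair. We use (6.3) for $2\tau$ with $z=y$, together with $s-s'\in L^\perp$ and $x-b\in L$. This gives

$$\Theta_{2\tau}(y,s)-\Theta_{2\tau}(y',s')\le\langle s-s',2\tau x-y\rangle\le\langle s,2\tau x-y\rangle\le2p .$$

The last two inequalities come from (6.1). So outcome (B) occurs at most $80p$ times for $2\tau$. Altogether there are $O(p\ln(2\kappa/\varepsilon))$ stages. □

Proposition 3.1 now gives the following result.

*Corollary 6.1: Let $Q\subset\mathbb R^{n-1}$ be a compact set defined by $m$ convex polynomial inequalities of degree at most $d$, which hold strictly at some point. Let $K$ and $\psi$ be as in example 3.2, and set $\kappa=\langle c,b\rangle/(\psi(b)\psi^\oplus(c))$. Then (P) can be solved with $O\big(md^2(n\ln n)^{1/3}\ln(2\kappa/\varepsilon)\big)$ solves.*

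## 7 Convex Potentials on Both Cones

Say that a norm has type constant $T$ if $\mathbb E\|\sum g_jv_j\|\le T(\sum\|v_j\|^2)^{1/2}$ for all finite families $(v_j)$. We use Kwapień's theorem [14] in the following form (see [17]). If a norm and its dual have type constants $T$ and $T'$, then the norm is within a factor $O(TT')$ of a Euclidean norm.

*Theorem 7.1: Let $\varphi$ be a known gauge of $K$ with exponent $p$, and let $\kappa$ be as in theorem 6.1. Assume that $K^+$ also has a concave gauge function with exponent $q$, not necessarily $\varphi^\oplus$. Then (P) can be solved with $O\big(p^{5/2}q^{1/2}\ln(2\kappa/\varepsilon)\big)$ solves, whatever the dimension.*

*Proof:* Let $(y,s)$ be a conjugate pair. If $|h|_y\le1/2$, then $\varphi(y+h)\ge\varphi(y)/2$ and $\langle s,h\rangle\le p/2$. So $f(h)\le5p/4$. Proposition 4.1(iii) with $\eta=5p/4$ then shows that $|\cdot|_y^*$ has type constant $5\sqrt p$. The same argument on $K^+$, at the point $s$, shows that the norm $|\cdot|_s^*$ on $E$ has type constant $5\sqrt q$.

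We claim that $|h|_y\le|h|_s^*\le p|h|_y$. The first inequality holds because $|\ell|_s\le1$ on $\Omega_y$, by proposition 4.1(ii). For the second, let $|v|_s\le1$ and $|h|_y\le1$. Then

$$0\le\langle s-v,y+h\rangle+\langle s+v,y-h\rangle=2p-2\langle v,h\rangle .$$

So $|\cdot|_y$ has type constant $5p\sqrt q$. By Kwapień's theorem there is a Euclidean norm with

$$|\cdot|_y\le\|\cdot\|\le O(p^{3/2}q^{1/2})\,|\cdot|_y .$$

We use this norm and theorem 5.1(ii) in each stage of the method of section 6. A stage then costs $O(p^{3/2}q^{1/2})$ solves. □

## 8 Optimality of the Exponent 1/3

In this section $E=\mathbb R\times\mathbb R^n$ is identified with its dual by the standard inner product, and $\mathbb R^n$ is identified with $\{0\}\times\mathbb R^n$. Let $d\ge4$ be even, and set

$$K=\{(t,x):\|x\|_d\le t\},\qquad b=c=e=(1,0).$$

By proposition 3.1, $K^+$ has a gauge with exponent $1+16d^2$. It is the dual of $\psi(t,x)=t(1-\|x/t\|_d^d)^{1/2}$, and it gives $\kappa=1$.

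*Theorem 8.1: Consider a deterministic method which accesses $L$ only through solves and which solves (P) with $\varepsilon=1/2$ for every subspace $L$. For some $L$ it makes more than $\frac1{75}\,d^{-2/3}n^{(1-2/d)/3}$ solves.*

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [15].

*Proof:* Let $N$ be the integer part of this bound, and suppose that $N$ solves always suffice. With no solve, the only pair which is feasible for every $L$ is $(e,e)$, whose gap is $1$. So $N\ge1$. Note also that $6N\le n/2$.

After $k\le N$ answers we keep orthogonal subspaces $U$ and $W$, each of dimension at most $k$. All the answers given so far will be correct for every $L$ with $U\subset L\subset W^\perp$. We also keep vectors $\bar b=e+\xi\in W^\perp$ and $\bar c=e+\zeta'+\zeta''\in U^\perp$, where $\xi,\zeta',\zeta''\in\mathbb R^n$ satisfy

$$\|\xi\|_d^2\le\frac{k}{16N},\qquad\|\zeta'\|_1\le\frac{k}{8N},\qquad\|\zeta''\|_2^2\le\frac{k}{64nN}. \tag{8.1}$$

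In particular $\|\xi\|_d\le1/4$, $\|\zeta'+\zeta''\|_1\le1/4$ and $|\langle\bar c,\bar b\rangle|\le2$. At the start, $U=W=\{0\}$ and $\bar b=\bar c=e$.

Let $k<N$, and let the next query consist of a positive definite matrix $H$ and a vector $r$. The correct answer is the $u\in L$ with $H(r-u)\in L^\perp$. The subspace

$$M=U+H^{-1}W+span(r,\bar b,H^{-1}\bar c)$$

has dimension at most $3N$. Set $A=\mathbb R^n\cap(HM)^\perp$ and $B=\mathbb R^n\cap M^\perp$, with orthogonal projections $\Pi_A$ and $\Pi_B$. Set $T_A=trace(H\Pi_A)$ and $T_B=trace(H^{-1}\Pi_B)$. By the Cauchy-Schwarz inequality,

$$\sqrt{T_AT_B}\ge trace(\Pi_A\Pi_B)\ge\dim(A\cap B)\ge n/2. \tag{8.2}$$

*Moving $\bar b$.* The vector $G=\Pi_Ag$ satisfies $\mathbb E\langle HG,G\rangle=T_A$. Its coordinates have variance at most $1$, so $\mathbb E\|G\|_d^2\le d\,n^{2/d}$. Hence there is $\alpha\in A$ with

$$\|\alpha\|_d^2=\frac1{16dN},\qquad\langle H\alpha,\alpha\rangle\ge\frac{T_A}{16d^2n^{2/d}N}.$$

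We recall from [2] that $\|\xi+\alpha\|_d^2+\|\xi-\alpha\|_d^2\le2\|\xi\|_d^2+2(d-1)\|\alpha\|_d^2$. So we can choose the sign of $\alpha$ in such a way that $\xi+\alpha$ satisfies (8.1) for $k+1$.

*Moving $\bar c$.* Let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$. Write $\Pi_Be_i=e_i+\rho_i$, and set $\theta_i=1+n\|\rho_i\|_2^2/N$. Since $\sum\|\rho_i\|_2^2\le3N$, we have $\sum\theta_i\le4n$. So some $i$ satisfies

$$\langle H^{-1}\Pi_Be_i,\Pi_Be_i\rangle\ge\theta_iT_B/(4n).$$

Set $\beta=\pm(e_i+\rho_i)/(8N\sqrt{\theta_i})\in B$. We add its $e_i$ term to $\zeta'$ and its $\rho_i$ term to $\zeta''$. The sign is chosen so that the latter term has a nonpositive inner product with the old $\zeta''$. Then (8.1) holds for $k+1$, and

$$\langle H^{-1}\beta,\beta\rangle\ge T_B/(256nN^2).$$

We have $|\langle\alpha,\beta\rangle|\le\|\alpha\|_d\|\beta\|_1\le1$. By (8.2) and the choice of $N$,

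$$\langle H\alpha,\alpha\rangle\langle H^{-1}\beta,\beta\rangle\ge\frac{n^{1-2/d}}{2^{14}d^2N^3}\ge25. \tag{8.3}$$

*The answer.* Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product $\langle H\cdot,\cdot\rangle$ and its norm. For this inner product we have an orthogonal decomposition $E=U\oplus H^{-1}W\oplus Y$, with $\dim Y\ge3$. Write $r=u_0+H^{-1}w_0+\hat r$ accordingly. Let $b_0$ and $c_0$ be the $Y$-components of $\bar b$ and $H^{-1}\bar c$.

The vectors $\hat r,b_0,c_0$ lie in $M$, whereas $\alpha$ and $H^{-1}\beta$ are orthogonal to $M$ for $(\cdot,\cdot)$. So $\hat b=b_0+\alpha$ and $\hat c=c_0+H^{-1}\beta$ are the $Y$-components of $\bar b+\alpha\in U\oplus Y$ and of $H^{-1}(\bar c+\beta)\in H^{-1}W\oplus Y$. It follows that

$$|(\hat b,\hat c)|=|\langle\bar c+\beta,\bar b+\alpha\rangle|\le2 .$$

For real $\lambda,\mu$, (8.3) gives $\|\lambda\alpha-\mu H^{-1}\beta\|^2\ge2(5-1)|\lambda\mu|$. Hence

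$$\|\lambda\hat b+\mu\hat c\|^2=\|\lambda b_0-\mu c_0\|^2+\|\lambda\alpha-\mu H^{-1}\beta\|^2+4\lambda\mu(\hat b,\hat c)\ge\|\lambda b_0-\mu c_0\|^2 .$$

So the linear form $\lambda\hat b+\mu\hat c\mapsto(\hat r,\lambda b_0-\mu c_0)$ is well defined, with norm at most $\|\hat r\|$. Since $\dim Y\ge3$, it is represented by some $r'\in Y$ with $\|r'\|=\|\hat r\|$. This vector satisfies

$$(r',\hat b)=(\hat r,\hat b),\qquad(r',\hat c)=-(\hat r,\hat c).$$

Set $u_1=(\hat r+r')/2$ and $w_1=H(\hat r-r')/2$. Then $u_1\in W^\perp$, $w_1\in U^\perp$, and

$$\langle w_1,u_1\rangle=\langle w_1,\bar b+\alpha\rangle=\langle\bar c+\beta,u_1\rangle=0 .$$

We add $u_1$ to $U$ and $w_1$ to $W$, replace $\bar b$ and $\bar c$ by $\bar b+\alpha$ and $\bar c+\beta$, and answer $u_0+u_1$. Since $H(r-u_0-u_1)=w_0+w_1$, all our requirements hold for $k+1$.

*Conclusion.* The output $(x,s)$ must be correct both for $L=U$ and for $L=W^\perp$. So $x\in(e+U)\cap K$ and $s\in(e+W)\cap K^+$. By (8.1),

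$$1=\langle\bar c,x\rangle\le\tfrac54\langle e,x\rangle,\qquad1=\langle s,\bar b\rangle\le\tfrac54\langle s,e\rangle .$$

Since $\langle s-e,x-e\rangle=0$, we get $\langle s,x\rangle=\langle e,x\rangle+\langle s,e\rangle-1\ge3/5$. This contradicts $\varepsilon=1/2$. □

*Remark:* Taking $d$ large and fixed shows that, for deterministic methods, the factor $p(n\ln n)^{1/3}$ of theorem 6.1 cannot be replaced by $h(p)n^\theta$ with $\theta<1/3$, whatever the function $h$. With $d$ close to $\ln n$, theorems 6.1 and 8.1 agree up to a power of $\ln n$. We do not know the best dependence on $p$.
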